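\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Ph}{\bm{\Phi}}
\newcommand{\ph}{\bm{\phi}}
\newcommand{\Sg}{\bm{\Sigma}}
\newcommand{\Up}{\bm{\Upsilon}}
\newcommand{\gm}{\bm{\gamma}}
\newcommand{\Pj}{\bm{\Pi}}
\newcommand{\rh}{\bm{\rho}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}

\title{Sparse Bayesian Learning Attains the Hybrid Cram\'er-Rao Bound for Every Measurement Matrix}
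\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The Hybrid Cram\'er-Rao Bound (HCRB) for Sparse Bayesian Learning (SBL) equals the error of an oracle that knows the variance of every coefficient. We prove that a standard SBL iteration attains it, with no incoherence, restricted isometry or randomness assumption on the measurement matrix. Consider any matrix with $L$ columns and any coefficient variances, with a total signal-to-noise ratio between $1/P$ and $P$. Given $O(\varepsilon^{-3}\log^7(LP/\varepsilon))$ measurement vectors, used in disjoint batches, the iteration estimates the noiseless signals with a mean square error at most $1+\varepsilon$ times the HCRB. It runs in polynomial time and needs no special initialization. We show that order $\varepsilon^{-2}\log L$ vectors are necessary for any estimator. The same iteration recovers a support of size $k$ when every $(1+\varepsilon)k$ columns are linearly independent and the noise is small enough. The number of vectors it needs is polylogarithmic in the dimension and the condition number, whereas MUSIC needs $k$ vectors. Finally, for every number $M$ of vectors, we give a polynomial-time estimator within a factor $O(MP^{1/M}\log^2(LP))$ of the HCRB. The main step is a global convergence rate for the nonconvex SBL iteration that is uniform over all matrices.
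\end{abstract}

\section{Introduction}

Sparse Bayesian Learning (SBL) estimates a sparse or compressible vector by assigning a Gaussian prior to each coefficient and learning the prior variances from the data \cite{tipping,wipfrao}. It is widely used when the measurement matrix is dictated by physics and has highly correlated columns, as in neuro-imaging \cite{wipfnag}. Such matrices violate the usual hypotheses of compressed sensing, and yet SBL often works well on them \cite{wipfstruct}.

Prasad and Murthy \cite{prasad} asked whether SBL estimators are optimal in Mean Square Error (MSE). They derived Cram\'er-Rao type lower bounds for the SBL model and compared them with simulations on random matrices. In this paper, we prove a matching upper bound that holds for all matrices.

We work with the Multiple Measurement Vector (MMV) SBL model of \cite{wipfrao,prasad},
\begin{equation}
\y_m=\Ph\x_m+\mathbf{n}_m,\qquad m=1,\dots,M. \label{model}
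\end{equation}
The matrix $\Ph\in\mathbb{R}^{N\times L}$ is known. The vectors $\x_m\sim\mathcal{N}(0,\Up)$ and $\mathbf{n}_m\sim\mathcal{N}(0,\sigma^2\I)$ are all independent, and $\Up=\diag(\gm)$. The hyperparameters $\gamma_j\ge0$ are deterministic and unknown. They may be sparse, compressible or neither. We call each $\y_m$ a snapshot. The Hybrid Cram\'er-Rao Bound (HCRB) of \cite{prasad} is the error of the Bayes estimator that is told $\gm$.

Earlier guarantees restrict the matrix or require many snapshots. For Gaussian $\Ph$, an exhaustive search asymptotically attains the oracle bound for sparse vectors \cite{babadi}. Average-case analyses of greedy and convex MMV algorithms \cite{gribonval,eldar} assume coherence or isometry conditions. MUSIC \cite{feng} needs only linear independence of the columns, but it requires $M\ge k$ for a support of size $k$, and its extensions to $M<k$ again use isometry conditions \cite{lee}. For SBL itself, the analyses in \cite{khanna,fengler} rest on properties of the Khatri-Rao product of $\Ph$ with itself, which are verified for random matrices. A large-system analysis of SBL appears in \cite{xiao}.

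For arbitrary matrices, computation is an obstacle. Sparse approximation is NP-hard \cite{natarajan}. Under a complexity assumption, polynomial-time sparse estimators cannot match the prediction error of exhaustive search on worst-case signals \cite{zwj}. The closest positive result that we know of is \cite{cms}. It treats an arbitrary matrix and one snapshot, but the support must be random and the bound loses a polynomial factor in $k$.

Our contributions are listed below. Each upper bound is non-asymptotic and allows an arbitrary matrix and an arbitrary support.
\begin{itemize}
\item We prove that the SBL update of \cite{wipfnag} converges globally, to any prescribed accuracy, in a number of iterations that is polylogarithmic in the dimension and the signal-to-noise ratio (Theorem~\ref{thm:conv}).
\item We deduce that SBL attains the HCRB on the signal $\Ph\x$, up to a factor $1+\varepsilon$, from polylogarithmically many snapshots (Theorem~\ref{thm:main}). This is our main result.
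\item For sparse $\gm$, we show that SBL finds the support, and thereby attains the matrix HCRB on $\x$, when every $(1+\varepsilon)k$ columns are linearly independent and the noise is small enough (Theorem~\ref{thm:supp}).
\item We show that logarithmically many snapshots are necessary (Proposition~\ref{prop:lower}), and give a polynomial-time guarantee for every $M$ (Theorem~\ref{thm:few}).
\end{itemize}

Section~\ref{sec:prelim} defines the bound and the algorithm. Section~\ref{sec:main} contains the results on SBL, and Sec.~\ref{sec:few} treats small $M$. Section~\ref{sec:disc} discusses the scope of the results, and Sec.~\ref{sec:concl} concludes. All proofs are in the Appendix.

\textbf{Notation:} Vectors and matrices are in boldface. We write $\ph_j$ for column $j$ of $\Ph$, and $\Ph_J$ for the submatrix with columns in $J$. The norm $\|\cdot\|$ is Euclidean, $\succeq$ is the positive semidefinite order, and $(u)_+=\max(u,0)$. Logarithms are natural. The letter $C$ denotes an absolute constant whose value may change.

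\section{Preliminaries}\label{sec:prelim}

By rescaling $\gm$ and projecting onto the range of $\Ph$, we may assume that $\|\ph_j\|=1$ and $N\le L$. We take $L\ge2$. The estimator knows $\sigma^2$ and a number $P\ge2$ such that
\begin{equation}
P^{-1}\le \sigma^{-2}\sum\nolimits_j\gamma_j\le P. \label{snr}
\end{equation}
The guarantees for SBL depend only on $\log P$, so a crude bound suffices.

Let $\R=\Ph\Up\Ph^T$ and $\Sg_y=\sigma^2\I+\R$. The HCRB on the MSE matrix of each $\x_m$ is
\begin{equation}
\mathbf{C}=\Up-\Up\Ph^T\Sg_y^{-1}\Ph\Up. \label{hcrb}
\end{equation}
For invertible $\Up$, this is the matrix $(\Ph^T\Ph/\sigma^2+\Up^{-1})^{-1}$ of \cite[Prop.~1 and Table~I]{prasad}. It is the posterior covariance given $\gm$, so it bounds the error of every estimator, biased or not.

If two columns coincide, no amount of data reveals which one is active. A statement for all matrices must therefore concern $\Ph\x$. We define the risk of an estimator, and the corresponding bound, by
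\begin{align}
\cR&=\frac1M\sum_{m=1}^M\E\|\Ph(\hat\x_m-\x_m)\|^2,\\
\cR_H&=\Tr(\Ph\mathbf{C}\Ph^T)=\sigma^2d,\qquad d=\Tr(\R\Sg_y^{-1}).
\end{align}
Thus $\cR\ge\cR_H$ always. Also,
\begin{equation}
d\ge\frac{\Tr\R}{\sigma^2+\Tr\R}\ge\frac1{2P}. \label{dlow}
\end{equation}

For trial hyperparameters $\g$, put $\Sg=\sigma^2\I+\Ph\diag(\g)\Ph^T$. The SBL estimate is
\begin{equation}
\hat\x(\y;\g)=\diag(\g)\Ph^T\Sg^{-1}\y. \label{plugin}
\end{equation}
It satisfies $\Ph\hat\x=\y-\sigma^2\Sg^{-1}\y$. For fixed $\g$, the orthogonality principle shows that its risk is $\sigma^2(d+\cE(\g))$, where
\begin{equation}
\cE(\g)=\sigma^2\Tr\big[(\Sg^{-1}-\Sg_y^{-1})\Sg_y(\Sg^{-1}-\Sg_y^{-1})\big]. \label{excess}
\end{equation}

We now describe how $\g$ is learned. Fix an accuracy parameter $0<\tau\le1/20$, and set
\begin{gather}
Q=LP/\tau,\qquad \Lambda=6\log Q,\qquad \delta=\tau/(48\Lambda),\nonumber\\
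T=\lceil4608\Lambda^4/\tau\rceil,\qquad b=\lceil32\delta^{-2}\log(4LTQ^3)\rceil. \label{params}
\end{gather}
Given $\g$ and a batch $\mathcal{B}$ of $b$ snapshots, one iteration computes
\begin{gather}
s_j=\ph_j^T\Sg^{-1}\ph_j,\qquad
\hat r_j=\frac1{b\,s_j}\sum_{m\in\mathcal{B}}(\ph_j^T\Sg^{-1}\y_m)^2,\nonumber\\
g_j'=\operatorname{clip}\Big(g_j\sqrt{\hat r_j/(1+\tau)}\Big), \label{update}
\end{gather}
where $\operatorname{clip}$ is the projection onto $[\sigma^2Q^{-3},\sigma^2Q^3]$. A \emph{run} starts from any $\g^0$ with entries in this interval. It performs $2T$ iterations on disjoint batches, and produces $\g^1,\dots,\g^{2T}$. Each iteration costs $O(N^2L+NLb)$ arithmetic operations.

Apart from the clipping, \eqref{update} is the convex-bounding update of Wipf and Nagarajan \cite{wipfnag}, written for the hyperparameters $(1+\tau)\g$ and the noise variance $(1+\tau)\sigma^2$. This common rescaling leaves \eqref{plugin} unchanged. Using a new batch in each iteration is a familiar device in the analysis of EM algorithms \cite{bwy}.

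\section{MMV-SBL: Achievability of the HCRB}\label{sec:main}

\subsection{Global Convergence of the Update}

We describe the current iterate in whitened coordinates. Let
\begin{gather*}
\B=\Sg^{-1/2}\Sg_y\Sg^{-1/2},\qquad \e_j=\Sg^{-1/2}\ph_j/\sqrt{s_j},\\
r_j=\e_j^T\B\e_j,\qquad \ell_j=g_js_j,\qquad a_j=\gamma_js_j.
\end{gather*}
Each $\e_j$ is a unit vector, and $r_j$ is the mean of $\hat r_j$ on a new batch. The weights $\ell_j$ and $a_j$ describe the trial and the true hyperparameters, respectively, through
\begin{align}
\sum\nolimits_j\ell_j\e_j\e_j^T&=\I-\sigma^2\Sg^{-1}, \label{id1}\\
\sum\nolimits_ja_j\e_j\e_j^T&=\B-\sigma^2\Sg^{-1}. \label{id2}
\end{align}
We measure the mismatch by $H=\Tr(\B\log\B-\B+\I)$. It is nonnegative, and it vanishes only if $\Sg=\Sg_y$. The following inequality takes the place of an incoherence assumption.

\begin{lem}\label{lem:key}
For every $\Ph$, $\gm$ and $\g$,
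\begin{equation}
\sum\nolimits_ja_j\log r_j\ \ge\ H+\sum\nolimits_j\ell_j(r_j-1). \label{key}
\end{equation}
\end{lem}
\emph{Proof:} See Appendix~\ref{pf:key}.

To interpret \eqref{key}, suppose that the likelihood has almost stopped improving. Then the last sum is small. If $H$ is still large, the update multiplies the trial variances of the true columns by factors whose weighted geometric mean exceeds one. These variances may be too small to affect the likelihood yet, but they grow exponentially. The iteration therefore leaves the plateau within a polylogarithmic number of steps. The next theorem makes this precise. It is deterministic.

\begin{thm}\label{thm:conv}
Let $\Ph$ be arbitrary and let $\gm$ satisfy \eqref{snr}. Suppose that each iteration of \eqref{update} uses numbers $\hat r_j$ with
\begin{equation}
(1-\delta)\hat r_j\le r_j\le(1+\delta)\hat r_j\quad\text{for all } j. \label{acc}
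\end{equation}
Then, for every $t\ge T$, the Kullback-Leibler divergence of $\mathcal{N}(0,\Sg_y)$ from the model $\mathcal{N}(0,\Sg)$ at $\g^t$ is at most $100\Lambda\tau d$, and $\cE(\g^t)\le400\Lambda\tau d$. Moreover,
\begin{equation}
\frac1T\sum_{t=T}^{2T-1}\cE(\g^t)\le50\,\tau d. \label{avg}
\end{equation}
\end{thm}
\emph{Proof:} See Appendix~\ref{pf:conv}.

The proof combines two potentials. The first is the SBL cost, whose descent under the exact update is known \cite{wipfnag,hashemi}. The second is a weighted sum of the $\log g_j$. Telescoping such logarithms is the classical way to analyze the Blahut-Arimoto algorithm \cite{arimoto}, and it is also used for the John ellipsoid \cite{ccly}. Those problems are convex. Here the cost is not convex and the weights $a_j$ change with the iterate. We show that the descent of the first potential pays for the change of the weights in the second.

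\subsection{MSE of the SBL Estimator}

Split the snapshots into two halves, and perform a run on each half. For a snapshot $\y_m$, use the iterates from the other half to form
\begin{equation}
\hat\x_m=\frac1T\sum_{t=T}^{2T-1}\hat\x(\y_m;\g^t). \label{est}
\end{equation}

\begin{thm}\label{thm:main}
Let $0<\varepsilon\le1$ and $\tau=\varepsilon/51$. For the model in \eqref{model}, suppose that $M\ge4Tb$, where
\[
4Tb=O\big(\varepsilon^{-3}\log^7(LP/\varepsilon)\big).
\]
Then, for every $\Ph$ and every $\gm$ satisfying \eqref{snr}, the estimator \eqref{est} has risk
\[
\cR_H\le\cR\le(1+\varepsilon)\,\cR_H.
\]
\end{thm}
\emph{Proof:} See Appendix~\ref{pf:main}.

The required number of snapshots does not involve the sparsity, the number of rows or the coherence. In particular, the rank of the sample covariance may be far smaller than the number of active columns.

The theorem covers the Student-$t$ model of \cite{prasad}, in which the $\gamma_j$ are drawn independently from an Inverse Gamma distribution. Fix that distribution and $\sigma^2$. Its tail is polynomial, so \eqref{snr} holds with $P=L^{O(1)}$ with probability $1-O(1/L)$. For each such realization of $\gm$, SBL is within a factor $1+\varepsilon$ of the best possible estimator. This includes priors with infinite variance.

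\subsection{Support Recovery and the Matrix Bound}

Suppose now that $\gm$ has support $S$ of size $k$, and let $\gamma_{\min}=\min_{j\in S}\gamma_j$. Fix $0<\varepsilon\le1$, suppose that $K=k+\lceil\varepsilon k\rceil\le N$, and define
\[
\mu=\min_{J\supseteq S,\ |J|\le K}\lambda_{\min}(\Ph_J^T\Ph_J).
\]
We have $\mu>0$ whenever every $K$ columns are linearly independent.

Given $K$, perform one run. Score column $j$ by the minimum of $s_j$ over the iterates $T\le t\le T+\lceil\Lambda\rceil$, and let $J$ consist of the $K$ columns with the smallest scores. Compute the least squares coefficients on $J$ for each snapshot of the last batch. Let $\hat S$ be the set of $j\in J$ whose mean squared coefficient exceeds $2\sigma^2[(\Ph_J^T\Ph_J)^{-1}]_{jj}$.

\begin{thm}\label{thm:supp}
For the model in \eqref{model}, assume \eqref{snr},
\[
\tau\Lambda^3\le\frac{\varepsilon^2}{20000},\qquad\text{and}\qquad
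\frac{\mu\gamma_{\min}}{\sigma^2}\ge\frac{100\Lambda}{\varepsilon}.
\]
Then $\hat S=S$ with probability at least $1-2Q^{-3}$. On this event, least squares on $\hat S$ estimates the vector $\x$ of any further snapshot with an MSE matrix $\preceq(1+\varepsilon)\mathbf{C}$.
\end{thm}
\emph{Proof:} See Appendix~\ref{pf:supp}.

One may take $\tau$ of order $\varepsilon^2/\log^3(LP/\varepsilon)$. The run then uses $O(\varepsilon^{-6}\log^{16}(LP/\varepsilon))$ snapshots.

For noiseless data, let $\varkappa=\sum_j\gamma_j/(\mu\gamma_{\min})$ be the condition number of the problem. Add artificial noise of variance $\sum_j\gamma_j/P$, where $P=(CL\varkappa/\varepsilon)^2$. The hypotheses then hold, and solving the original equations on $\hat S$ recovers every $\x_m$ exactly. Thus, if every $N$ columns are linearly independent, any support with $(1+\varepsilon)k\le N$ is recovered in polynomial time from $(\varepsilon^{-1}\log(L\varkappa))^{O(1)}$ snapshots. For $L>N$, no method identifies the support from its span alone unless $k<N$, and MUSIC reaches that limit using $k$ snapshots.

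\section{Bounds for a Small Number of Snapshots}\label{sec:few}

\subsection{A Lower Bound}

The number of snapshots in Theorem~\ref{thm:main} must grow with $L$, even with unlimited computation.

\begin{prop}\label{prop:lower}
Let $\Ph=\I$, $L\ge2^{100}$ and $M\le L$. For every estimator, there is a $\gm$ with one nonzero entry, satisfying \eqref{snr} with $P=L$, such that
\[
\frac{\cR}{\cR_H}\ge1+\frac1{100}\max\bigg\{\frac{\log L}{M},\sqrt{\frac{\log L}{M}}\bigg\}.
\]
\end{prop}
\emph{Proof:} See Appendix~\ref{pf:lower}.

A ratio of $1+\varepsilon$ therefore requires order $\varepsilon^{-2}\log L$ snapshots, as long as this number is below $L$. With a single snapshot, the HCRB can be loose by a factor of order $\log L$.

\subsection{An Upper Bound for Every $M$}

If a polylogarithmic ratio is acceptable, about $\log P$ snapshots suffice. We use a different estimator, which alternates a Lasso step with a projection.

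To estimate one snapshot, use the other $M-1$ in turn. Let $\Theta=P^{1/(2M)}$ and $\Lambda_0=\log(LP)$, and set
\[
\eta_t=\sigma\Theta^{M-2-t},\qquad \omega_t=8\eta_t\sqrt{\Lambda_0}.
\]
Let $\Pj_t$ be the projector onto the orthogonal complement of the columns selected before step $t$, so that $\Pj_0=\I$. At step $t=0,\dots,M-2$, take a new snapshot, add $\mathcal{N}(0,(\eta_t^2-\sigma^2)\I)$ noise, and apply $\Pj_t$. Call the result $\vv$. Compute the point $\rh$ nearest to $\vv$ in
\[
\cK_t=\{\mathbf{p}\in\operatorname{range}\Pj_t:\ |\ph_j^T\mathbf{p}|\le\omega_t\|\Pj_t\ph_j\|\ \text{for all } j\}.
\]
This is the Lasso residual for the projected and renormalized columns. Select every $j$ with $\Pj_t\ph_j\ne0$ whose constraint is tight at $\rh$. Finally, estimate the remaining snapshot by least squares on all the selected columns. The whole procedure solves $M(M-1)$ convex quadratic programs.

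\begin{thm}\label{thm:few}
For the model in \eqref{model}, with any $M\ge1$, any $\Ph$ and any $\gm$ satisfying \eqref{snr}, this estimator has risk
\[
\cR\le C\,M\,P^{1/M}\log^2(LP)\,\cR_H.
\]
\end{thm}
\emph{Proof:} See Appendix~\ref{pf:few}.

For $M=\lceil\log P\rceil$, the ratio is $O(\log^3(LP))$. The proof uses Stein's identity \cite{stein} to show that the columns selected from one random snapshot nearly span the whole signal covariance.

\section{Discussion}\label{sec:disc}

Theorem~\ref{thm:conv} uses the data only through \eqref{acc}. It therefore applies when $\Sg_y$ is known exactly, and to non-Gaussian coefficients whenever the $\hat r_j$ concentrate. It also applies when one batch is reused in every iteration, provided that the batch has $CN\delta^{-2}$ snapshots. In that case the sample covariance lies between $(1\pm\delta/2)\Sg_y$ with high probability. For polylogarithmic $M$, our proof needs disjoint batches, and we make no claim about reusing a single small batch.

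Three questions remain open. First, our constants and exponents are large, and there is a gap between $\varepsilon^{-3}\log^7(LP/\varepsilon)$ and the lower bound $\varepsilon^{-2}\log L$. Second, we have analyzed the update \eqref{update} with known noise variance, and not the EM update simulated in \cite{prasad}. Third, for $M=1$ we do not know whether a polylogarithmic ratio to the HCRB is attainable in polynomial time for every matrix.

\section{Conclusion}\label{sec:concl}

We showed that the HCRB is the actual limit of signal estimation in the MMV-SBL model once polylogarithmically many snapshots are available, and that an SBL iteration reaches it in polynomial time. No assumption on the measurement matrix is needed. For sparse vectors, the same iteration recovers the support under nearly the weakest possible independence condition, with a number of snapshots that depends only polylogarithmically on the dimension and the conditioning.

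\appendix

Throughout the Appendix, we rescale so that $\sigma=1$. Note that $Q\ge80$ and $\Lambda\ge25$.

\subsection{Proof of Lemma \ref{lem:key}}\label{pf:key}

By concavity of the logarithm, $\log r_j\ge\e_j^T(\log\B)\e_j$. Using \eqref{id2} and then $\log\B\preceq\B-\I$, we get
\begin{align*}
\sum\nolimits_ja_j\log r_j&\ge\Tr[(\B-\Sg^{-1})\log\B]\\
&\ge\Tr(\B\log\B)-\Tr[\Sg^{-1}(\B-\I)]\\
&=H+\Tr[(\I-\Sg^{-1})(\B-\I)].
\end{align*}
By \eqref{id1}, the last trace equals $\sum_j\ell_j(r_j-1)$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:conv}}\label{pf:conv}

Let $f(\lambda)=\lambda-1-\log\lambda$ and $\chi(\lambda)=\lambda\log\lambda-\lambda+1$, so that $H=\Tr\chi(\B)$. Define
\begin{gather*}
F_0=\Tr f(\B),\qquad D=\sum\nolimits_j\ell_j,\\
A=\sum\nolimits_ja_j,\qquad G=H+\tau D.
\end{gather*}
The divergence in the theorem is $F_0/2$. The two potentials are
\[
F=F_0+\tau\log\det\Sg,\qquad \Psi=\sum\nolimits_ja_j\log(Q^3/g_j).
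\]
Both are nonnegative, and $\Psi\le\Lambda A$. Up to a constant, $F$ equals $(1+\tau)\log\det\Sg+\Tr(\Sg^{-1}\Sg_y)$.

We have $s_j\le1$, and $\ell_j\le1$ by \eqref{id1}. Since $\I\preceq\Sg\preceq(1+LQ^3)\I\preceq e^{\Lambda}\I$, the eigenvalues $\lambda_i$ of $\B$ lie in $[e^{-\Lambda},2P]$.

\emph{Step 1: Comparison inequalities.} We claim that
\begin{align}
\cE(\g)&\le2\min(H,F_0), \label{c1}\\
A&\le2d+7\min(H,F_0), \label{c2}\\
F&\le7\Lambda G. \label{c3}
\end{align}
Let $c_i$ be the diagonal entries of $\Sg^{-1}$ in an orthonormal eigenbasis of $\B$. Since $\Sg^{-1}\preceq\I$ and $\Sg^{-1}\preceq\B$, we have $0\le c_i\le\min(1,\lambda_i)$. From \eqref{excess},
\[
\cE(\g)=\Tr[\Sg^{-1}(\B-\I)^2\B^{-1}]\le\sum_i\frac{(\lambda_i-1)^2}{\max(1,\lambda_i)}.
\]
For $\lambda\le1$, both $f$ and $\chi$ are at least $(\lambda-1)^2/2$. For $\lambda\ge1$, comparing derivatives gives $\chi\ge f\ge(\lambda-1)^2/(2\lambda)$. This proves \eqref{c1}.

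By \eqref{id2}, $A=\sum_i(\lambda_i-c_i)$. Also, $d=\Tr[(\B-\Sg^{-1})\B^{-1}]=\sum_i(\lambda_i-c_i)/\lambda_i$. The terms of $A$ with $\lambda_i\le2$ thus sum to at most $2d$. For $\lambda>2$, we have $\lambda\le7f(\lambda)\le7\chi(\lambda)$. This proves \eqref{c2}.

For $\lambda\ge1/2$, we have $f''\le2\chi''$, and so $f\le2\chi$. For $e^{-\Lambda}\le\lambda<1/2$, we have $f\le\Lambda$ and $\chi\ge1/7$. Hence $F_0\le7\Lambda H$. Next, apply $\log z\le(1+\log z)(1-1/z)$ to the eigenvalues of $\Sg$. With \eqref{id1}, this gives $\log\det\Sg\le(1+\Lambda)D$, and \eqref{c3} follows.

\emph{Step 2: Descent of $F$.} A prime denotes the value after one iteration. Put
\[
u_j=\sqrt{\frac{\hat r_j}{1+\tau}},\quad m_j=\frac{g_j'}{g_j},\quad V=\sum\nolimits_j\ell_j(m_j-1)^2.
\]
Then $m_j$ lies between $1$ and $u_j$. By \eqref{acc},
\begin{equation}
(1-\delta)u_j^2\le\frac{r_j}{1+\tau}\le(1+\delta)u_j^2. \label{ur}
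\end{equation}
Define
\begin{align*}
\mathbf{X}&=\Sg^{-1}+\sum\nolimits_j\ell_jm_j\e_j\e_j^T=\Sg^{-1/2}\Sg'\Sg^{-1/2},\\
\mathbf{Y}&=\Sg^{-1}+\sum\nolimits_j\ell_jm_j^{-1}\e_j\e_j^T.
\end{align*}
By \eqref{id1}, the block matrix $\left[\begin{smallmatrix}\mathbf{X}&\I\\ \I&\mathbf{Y}\end{smallmatrix}\right]$ is a sum of Kronecker products of positive semidefinite matrices with matrices of the form $\left[\begin{smallmatrix}m&1\\1&1/m\end{smallmatrix}\right]$. It is therefore positive semidefinite, and its Schur complement gives
\begin{equation}
\mathbf{X}^{-1}\preceq\mathbf{Y}=\I+\sum\nolimits_j\ell_j(m_j^{-1}-1)\e_j\e_j^T. \label{inv}
\end{equation}
We have $\log\det\mathbf{X}\le\Tr(\mathbf{X}-\I)$ and $\Tr(\Sg'^{-1}\Sg_y)=\Tr(\mathbf{X}^{-1}\B)$. Hence
\begin{gather*}
F'-F\le(1+\tau)\sum\nolimits_j\ell_jh_j,\\
h_j=(m_j-1)\Big(1-\frac{r_j}{(1+\tau)m_j}\Big).
\end{gather*}
If $m_j>1$, use $u_j\ge m_j$ and the left side of \eqref{ur}. If $m_j<1$, use $u_j\le m_j$ and the right side. In both cases,
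\[
h_j\le-(m_j-1)^2+\delta m_j|m_j-1|\le-\tfrac12(m_j-1)^2+\delta^2.
\]
The last step uses $m|m-1|\le(m-1)^2+|m-1|$ and $\delta\le1/4$. Therefore
\begin{equation}
F'\le F-V/2+2\delta^2D. \label{descent}
\end{equation}

\emph{Step 3: Change of the weights in $\Psi$.} Write
\begin{equation}
\Psi'-\Psi=\sum_j(a_j'-a_j)\log\frac{Q^3}{g_j'}-\sum_ja_j\log m_j. \label{split}
\end{equation}
Let $W=\sum_j\ell_j(1-m_j)_+$. By the Cauchy-Schwarz inequality, $W\le\sqrt{DV}$. Let $\mathbf{Z}=\sum_i\ell_i(m_i^{-1}-1)_+\e_i\e_i^T\succeq0$.

Since $a_j'=a_j\e_j^T\mathbf{X}^{-1}\e_j$, \eqref{inv} gives $a_j'-a_j\le a_j\e_j^T\mathbf{Z}\e_j$. The logarithms in the first sum of \eqref{split} lie in $[0,\Lambda]$. By \eqref{id2}, that sum is at most
\begin{equation}
\Lambda\Tr(\B\mathbf{Z})=\Lambda\sum\nolimits_i\ell_ir_i(m_i^{-1}-1)_+\le2\Lambda W. \label{weights}
\end{equation}
Here we used $r_i\le2m_i^2$ for $m_i<1$, which follows from \eqref{ur}.

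\emph{Step 4: Growth on the true columns.} If $g_j'$ is not clipped from above, then $m_j\ge u_j$, and \eqref{ur} gives $2\log m_j\ge\log r_j-\tau-\delta$.

If it is clipped from above, then $1\le m_j\le u_j\le2\sqrt P$, and so $a_j=\gamma_j\ell_jm_j/Q^3\le2\sqrt P\gamma_j/Q^3$. By \eqref{snr} and \eqref{dlow}, the sum of $a_j(\log r_j)_+$ over these indices is at most $2P^{3/2}\log(2P)/Q^3\le\tau d$. Hence
\begin{equation}
2\sum_ja_j\log m_j\ge\sum_ja_j\log r_j-\tfrac54\tau A-\tau d. \label{g1}
\end{equation}

If $g_j'$ is not clipped from below, then $m_j\le u_j$, and \eqref{ur} gives $r_j\ge(1+\tau/2)m_j^2$. If it is clipped from below, then $m_j\le1$ and $\ell_jm_j^2\le g_j's_j\le Q^{-3}$. In both cases,
\[
\ell_jr_j\ge(1+\tau/2)\ell_jm_j^2-2Q^{-3}.
\]
Since $m^2\ge1-2(1-m)_+$ and $2LQ^{-3}\le\tau d$, we obtain
\begin{equation}
\sum\nolimits_j\ell_j(r_j-1)\ge\tau D/2-3W-\tau d. \label{g2}
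\end{equation}
By \eqref{c2} and $\tau\le1/20$, we have $\frac54\tau A\le\frac52\tau d+H/2$. Combining this with \eqref{g1}, Lemma~\ref{lem:key} and \eqref{g2} gives
\[
2\sum\nolimits_ja_j\log m_j\ge G/2-3W-\tfrac92\tau d.
\]
With \eqref{split} and \eqref{weights}, it follows that
\begin{equation}
\Psi'\le\Psi-G/4+3\Lambda\sqrt{DV}+3\tau d. \label{psi}
\end{equation}

\emph{Step 5: The combined potential.} Let $\kappa=\tau/(72\Lambda^2)$ and $U=F+\kappa\Psi$. We have
\[
3\Lambda\sqrt{DV}\le\frac{\tau D}{16}+\frac{V}{2\kappa},\qquad 2\delta^2=\frac{\kappa\tau}{16}.
\]
Add $\kappa$ times \eqref{psi} to \eqref{descent}. The terms in $V$ cancel, and $\tau D\le G$ gives
\begin{equation}
U'\le U-\kappa G/8+3\kappa\tau d. \label{lyap}
\end{equation}
By \eqref{c2} and \eqref{c3}, $U\le8\Lambda G+\tau d$. With $\theta=\kappa/(64\Lambda)$, \eqref{lyap} therefore implies
\[
U'\le(1-\theta)U+193\,\theta\Lambda\tau d.
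\]
Since $\chi(\lambda)\le(\lambda-1)^2$, we always have $G\le5LP^2$. By \eqref{dlow}, the initial value of $U$ is thus at most $Q^6\Lambda\tau d$. Also, $\theta T\ge\Lambda=\log Q^6$. Hence, for all $t\ge T$,
\begin{equation}
F_0\le U\le200\Lambda\tau d\quad\text{at }\g^t. \label{last}
\end{equation}
Together with \eqref{c1}, this proves the first two claims.

Finally, sum \eqref{lyap} over $T\le t<2T$. Using $U\ge0$, \eqref{last} and $\kappa T\ge64\Lambda^2$, we find that the average of $G$ over these iterates is at most
\[
24\tau d+\frac{1600\Lambda\tau d}{\kappa T}\le25\tau d.
\]
Now \eqref{avg} follows from \eqref{c1}. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}

Given the earlier batches, $\hat r_j/r_j$ is distributed as $\chi_b^2/b$ for each $j$. We use the standard bound
\begin{equation}
\Pr(|\chi_b^2/b-1|>v)\le2e^{-bv^2/8},\qquad 0<v<1. \label{chi}
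\end{equation}
Take $v=\delta/2$, and a union bound over the $L$ columns and $2T$ iterations. Then \eqref{acc} holds throughout a run with probability at least $1-Q^{-3}$.

The iterates in \eqref{est} are independent of $(\x_m,\y_m)$. By convexity, the conditional risk of \eqref{est} is at most $d$ plus the average of $\cE(\g^t)$. When \eqref{acc} holds, this average is at most $50\tau d$.

In every case, $\Sg^{-1}-\Sg_y^{-1}$ has operator norm at most $1$, so $\cE\le\Tr\Sg_y\le L+P$. The failure event therefore contributes at most $(L+P)Q^{-3}\le\tau d$. Hence $\cR\le(1+51\tau)d$. The size of $4Tb$ follows from $T=O(\Lambda^4/\tau)$ and $b=O(\Lambda^3/\tau^2)$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:supp}}\label{pf:supp}

Assume that \eqref{acc} holds, which has probability at least $1-Q^{-3}$. The scoring window consists of $w=\lceil\Lambda\rceil+1\le2\Lambda$ iterates. Call $j$ \emph{marked} at an iterate if $s_j\le16/\gamma_{\min}$.

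We first show that each $j\in S$ is marked somewhere in the window. Otherwise $a_j>16$ throughout the window. By \eqref{id2}, $r_j\ge a_j$, so \eqref{ur} gives $u_j>e$ at each of these iterates. After $\lceil\Lambda\rceil$ steps, $g_j=Q^3$. Then $a_j=\gamma_j\ell_j/g_j\le1$, which is a contradiction.

Next, we bound the number of marked indices outside $S$. Let $n=\lceil\varepsilon k\rceil$ and $n'=\lceil n/w\rceil\le k$. Suppose that $n'$ such indices are marked at one iterate of the window. Let $J'$ be their union with $S$, and let $\Pj$ be the projector onto the range of $\Ph_{J'}$. It has rank $k+n'$.

Since $d\le k$, \eqref{c2} and \eqref{last} give $A\le3k$. Also, $\Ph_{J'}\Ph_{J'}^T\succeq\mu\Pj$. Therefore
\[
\mu\Tr(\Pj\Sg^{-1})\le\sum_{j\in J'}s_j\le\frac{A+16n'}{\gamma_{\min}}\le\frac{19k}{\gamma_{\min}}.
\]
The matrix $\Sg_y^{-1}$ is the identity on the orthogonal complement of the range of $\Ph_S$, so $\Tr(\Pj\Sg_y^{-1})\ge n'$. Since $\Sg_y\succeq\I$, the squared Frobenius norm of $\Sg^{-1}-\Sg_y^{-1}$ is at most $\cE\le400\Lambda\tau k$. The Cauchy-Schwarz inequality now gives
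\[
n'\le k\sqrt{800\Lambda\tau}+\frac{19k}{\mu\gamma_{\min}}\le\frac{2\varepsilon k}{5\Lambda}<\frac nw,
\]
which is a contradiction.

Each iterate thus marks fewer than $n/w$ indices outside $S$. The set of indices with score at most $16/\gamma_{\min}$ therefore contains $S$ and has fewer than $K$ elements. Hence $S\subseteq J$.

The last batch is independent of $J$. If $S\subseteq J$, the least squares coefficient of $j\in J$ is $\mathcal{N}(0,\gamma_j+v_j)$, where $v_j=[(\Ph_J^T\Ph_J)^{-1}]_{jj}\le1/\mu$. For $j\in S$, we have $\gamma_j\ge100v_j$. By \eqref{chi} with $v=1/2$, all the tests are correct except with probability at most $2Le^{-b/32}\le Q^{-3}$.

Finally, $\Up_S^{-1}\preceq\Ph_S^T\Ph_S/(\mu\gamma_{\min})$, where $\Up_S$ is the restriction of $\Up$ to $S$. It follows that
\[
(\Ph_S^T\Ph_S)^{-1}\preceq(1+\varepsilon)(\Ph_S^T\Ph_S+\Up_S^{-1})^{-1}.
\]
The two inverses are the nonzero blocks of the least squares MSE matrix and of $\mathbf{C}$, respectively. \hfill$\blacksquare$

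\subsection{Proof of Proposition \ref{prop:lower}}\label{pf:lower}

Let $v=(\log L)/M$ and $q=\max(v,\sqrt v)/50$. Draw an index $j$ uniformly, set $\gamma_j=q$, and set the other entries to zero. Then $\cR_H=q/(1+q)$.

The mutual information between $j$ and the data is at most the divergence of the data given $j$ from pure noise, which is
\[
\tfrac M2\big(q-\log(1+q)\big)\le\tfrac M2\min(q,q^2/2)\le\tfrac1{100}\log L.
\]
Let $\pi$ be the posterior probability of the true index. Fano's inequality, applied to a sample from the posterior, gives $\E\pi\le1/50$.

The average risk of any estimator is at least the Bayes risk. The Bayes risk exceeds $\cR_H$ by the mean squared distance between the posterior means computed with and without $j$. Coordinate $j$ alone contributes
\[
\frac{q^2}{1+q}\,\E[\xi(1-\pi)^2],\qquad \xi=\frac{\sum_m(\y_m)_j^2}{M(1+q)}.
\]
Since $\E\xi=1$ and $\E\xi^2\le3$, the expectation is at least $1-2\sqrt{3\,\E\pi}\ge1/2$. Hence $\cR\ge(1+q/2)\cR_H$ for some $j$. \hfill$\blacksquare$

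\subsection{Proof of Theorem \ref{thm:few}}\label{pf:few}

Let $E_t=\Tr(\Pj_t\R)$. The final projector is independent of the snapshot being estimated, so
\begin{equation}
\cR=\E E_{M-1}+\sum_{t=0}^{M-2}\E\Tr(\Pj_t-\Pj_{t+1}). \label{fewrisk}
\end{equation}
In Steps 1--3, we condition on the past before step $t$, and write $\Pj,\eta,\omega,\cK$ without the index. Then $\vv=\Pj\z+\w$, where $\z\sim\mathcal{N}(0,\R)$ and $\w\sim\mathcal{N}(0,\eta^2\Pj)$ are independent. Let $h(\mathbf{a})=\sup_{\mathbf{p}\in\cK}\mathbf{p}^T\mathbf{a}$.

\emph{Step 1: Sparse approximation of $\z$.} We use leverage score sampling \cite{ss}, for the analysis only. Put
\[
p_j=\min\{1,\ 8\log(4L)\,\gamma_j\ph_j^T\Sg_y^{-1}\ph_j\},
\]
so that $\sum_jp_j\le8d\log(4L)$. Independently, set $\tilde\gamma_j=\gamma_j/p_j$ with probability $p_j$, and $\tilde\gamma_j=0$ otherwise. Let $\tilde\Sg=\I+\sum_j\tilde\gamma_j\ph_j\ph_j^T$.

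The matrix Chernoff bound \cite{tropp} concerns a sum of independent positive semidefinite $N\times N$ matrices, each of norm at most $\beta$, whose mean is $\I$. It states that the smallest eigenvalue is below $1/2$ with probability at most $Ne^{-1/(8\beta)}$. Apply it to $\Sg_y^{-1/2}\tilde\Sg\Sg_y^{-1/2}$ with $\beta=1/(8\log(4L))$, splitting the deterministic terms into small pieces. Then $\tilde\Sg\succeq\Sg_y/2$ with probability at least $3/4$.

The mean of $\sum_j\tilde\gamma_j^{1/2}\|\Pj\ph_j\|$ is at most $(E_t\sum_jp_j)^{1/2}$. By Markov's inequality, we can fix $\tilde\gm$ such that
\[
\tilde\Sg\succeq\Sg_y/2,\qquad\sum\nolimits_j\tilde\gamma_j^{1/2}\|\Pj\ph_j\|\le C\sqrt{d\Lambda_0E_t}.
\]
Write $\Pj\z=\tilde\z+\vu$, where
\[
\vu=\Pj\tilde\Sg^{-1}\z,\quad \tilde\z=\sum\nolimits_j\tilde x_j\Pj\ph_j,\quad \tilde x_j=\tilde\gamma_j\ph_j^T\tilde\Sg^{-1}\z.
\]
Since $\R\preceq2\tilde\Sg$, we have $\E\tilde x_j^2\le2\tilde\gamma_j^2\ph_j^T\tilde\Sg^{-1}\ph_j\le2\tilde\gamma_j$. Also, $\E\|\vu\|^2\le\Tr(\tilde\Sg^{-1}\R)$ and $h(\tilde\z)\le\omega\sum_j|\tilde x_j|\|\Pj\ph_j\|$. Hence
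\begin{equation}
\E\|\vu\|^2\le2d,\qquad \E h(\tilde\z)\le C\omega\sqrt{d\Lambda_0E_t}. \label{sparse}
\end{equation}

\emph{Step 2: The residual covariance.} The map $\vv\mapsto\rh$ is $1$-Lipschitz on the range of $\Pj$. Its Jacobian is $\Pj_{t+1}$ almost everywhere (see also \cite{tibs}). Indeed, the points that project into the relative interior of a given face of $\cK$ form a convex set. On that set, the map is the affine projection defined by the tight constraints. There are finitely many faces, and the boundaries of these sets have measure zero.

Stein's identity \cite{stein} therefore gives
\begin{equation}
\E[\rh^T\mathbf{a}]=\Tr\big(\E[\Pj_{t+1}]\,\E[\vv\mathbf{a}^T]\big) \label{stein}
\end{equation}
for any centered $\mathbf{a}$ that is jointly Gaussian with $\vv$.

For $\mathbf{a}=\Pj\z$, the right side is $\E E_{t+1}$. For $\mathbf{a}=\vu$, it is at most the nuclear norm of $\E[\Pj\z\vu^T]$, which is at most $\sqrt{2dE_t}$. Moreover, $\rh^T\tilde\z\le h(\tilde\z)$. By \eqref{sparse}, there is an absolute constant $C_1\ge1$ such that
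\begin{equation}
\E E_{t+1}\le C_1\omega\sqrt{d\Lambda_0E_t}. \label{rec}
\end{equation}

\emph{Step 3: The added dimension.} Let $\f=\vv-\rh$ and $X=\w^T(\f-\tilde\z)$. Taking $\mathbf{a}=\w$ in \eqref{stein} gives
\[
\E X=\eta^2\,\E\Tr(\Pj_t-\Pj_{t+1}).
\]
Since $\rh$ is the projection of $\vv$ onto $\cK$, we have $h(\f)=\rh^T\f$. Thus $\rh^T(\tilde\z-\f)\le h(\tilde\z)-h(\f)$. Substituting $\rh=\tilde\z-\f+\vu+\w$ yields
\begin{equation}
\tfrac12\|\f-\tilde\z\|^2+h(\f)\le h(\tilde\z)+X+\tfrac12\|\vu\|^2. \label{basic}
\end{equation}
Let $\w_0=\w$ if $2\w\notin\cK$, and $\w_0=0$ otherwise. Then $2(\w-\w_0)\in\cK$. As $\cK$ is symmetric,
\[
X\le\tfrac12h(\f)+\tfrac12h(\tilde\z)+\tfrac14\|\f-\tilde\z\|^2+\|\w_0\|^2.
\]
With \eqref{basic}, this gives $X\le2h(\tilde\z)+\frac12\|\vu\|^2+2\|\w_0\|^2$.

A union bound gives $\Pr(2\w\notin\cK)\le2L(LP)^{-8}$. Since $\E\|\w\|^4\le3L^2\eta^4$, the Cauchy-Schwarz inequality and \eqref{dlow} give $\E\|\w_0\|^2\le\eta^2d$. Using \eqref{sparse} and $\eta\ge1$, we conclude that
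\begin{equation}
\E\Tr(\Pj_t-\Pj_{t+1})\le C\omega\eta^{-2}\sqrt{d\Lambda_0E_t}+3d. \label{dim}
\end{equation}

\emph{Step 4: Iteration.} We now average over the past. We claim that
\[
\E E_t\le C_1^2\,d\Lambda_0\,\omega_t^2\Theta^4,\qquad 0\le t\le M-1.
\]
For $t=0$, we have $\omega_0^2\Theta^4=64\Lambda_0P$, and $E_0\le(1+P)d$ by \eqref{dlow}. The induction step follows from \eqref{rec}, Jensen's inequality and $\omega_t=\Theta\omega_{t+1}$.

At $t=M-1$, the claim gives $\E E_{M-1}\le Cd\Lambda_0^2\Theta^2$. By \eqref{dim}, each other term of \eqref{fewrisk} obeys the same bound. There are $M$ terms, and $\Theta^2=P^{1/M}$. \hfill$\blacksquare$

\end{document}
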